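# Sampling without Estimating: Minimax Rates for Products, Powers and Ratios of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to generate $m$ draws from a density proportional to $p_1^{\alpha_1}\cdots p_k^{\alpha_k}$ given only $n$ samples from each factor. This task arises in parallel MCMC, products of experts, tempering and guidance. For Hölder densities bounded away from zero, we determine the minimax total variation error up to constants, for every smoothness, dimension and exponent vector, and every $m\le n^{1-\zeta}$ with $\zeta>0$ fixed. The rates are polynomially faster than those of density estimation. They depend on the exponents only through their signs and the ceiling of their sum.

## 1 Introduction

Multiplying densities is a basic way to combine probabilistic models. In embarrassingly parallel MCMC, each machine samples a subposterior and the goal is to sample their product [16, 17]. Products of experts and compositional generative models have the same form [6, 7]. Tempering raises a density to a power, and guidance targets a ratio $p_1^{1+w}p_2^{-w}$ [8].

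When the factors are available only through samples, the standard nonparametric approach estimates each factor, multiplies the estimates, and samples from the result. For $s$-smooth densities in $d$ dimensions, the resulting guarantee is the density estimation rate $n^{-s/(2s+d)}$ [16]. However, a sampler need not know the density it samples from. To our knowledge, the best possible accuracy has remained open even for a product of two densities.

We settle this question. Our contributions are:

1. We construct samplers for arbitrary real exponents. For one draw the error is $O(n^{-s/d})$ in general, and it is polynomially smaller when all exponents are positive.
2. We prove matching lower bounds against all samplers, jointly in $n$ and $m$. There are three regimes. In the one that contains ordinary products, the rate changes form at $s=2$.
3. We determine how many draws can be produced at a small fixed error. For two factors with $s\le2$ and $s<d/2$, this number has order $n^{4s/(2s+d)}$, the square of what density estimation guarantees. It has order $n$ for all exponents when $s>d/2$, and for geometric means when $s>d/4$.

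**History:** Our loss is a deficiency in the sense of Le Cam [12]. The same criterion underlies sample amplification [1, 2], where the target is the input distribution itself. Turning coins of unknown bias $x$ into a coin of bias $f(x)$ is the Bernoulli factory problem [10, 15]. First order corrections of plug-in estimates are classical in functional estimation [3, 4]. Kandasamy et al. [9] give a leave-one-out correction for functionals of several densities. We use a correction of this type, but ours must also be nonnegative, since it serves as an acceptance probability. Section 5 discusses other samplers.

## 2 Preliminaries

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Fix $s,L>0$ and $0<B'<1<B$.

**Definition 1 (Hölder class).** $\Sigma$ is the set of densities $p$ on $\mathbb T^d$ with $B'\le p\le B$ whose partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

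Fix nonzero reals $\alpha_1,\dots,\alpha_k$, excluding the trivial case $k=1,\alpha_1=1$. We observe $n$ samples from each of $p_1,\dots,p_k\in\Sigma$, all independent. The target is
$$q=\frac{\nu}{\int\nu},\qquad \nu=\prod_{j=1}^kp_j^{\alpha_j}.$$

**Definition 2 (Sampling risk).** A sampler is a randomised map from the data to $(Z_1,\dots,Z_m)\in(\mathbb T^d)^m$. The minimax risk is
$$R(n,m)=\inf_{\text{samplers}}\ \sup_{p_1,\dots,p_k\in\Sigma}\mathrm{TV}\big(\mathrm{Law}(Z_1,\dots,Z_m),\,q^{\otimes m}\big).$$

The law averages over the data. A small risk means that any procedure which sees only the outputs behaves almost as it would on independent draws from $q$.

Write $A=\sum_j\alpha_j$ and $K=\lceil A\rceil$. We distinguish three regimes.

* **Negative (N):** some $\alpha_j<0$.
* **Flattening (F):** all $\alpha_j>0$ and $A\le1$.
* **Sharpening (S):** all $\alpha_j>0$ and $A>1$.

To see why, expand $\nu$ around approximations $\bar p_j$:
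$$\nu=\prod_j\bar p_j^{\alpha_j}\Big(1-A+\sum_j\alpha_j\frac{p_j}{\bar p_j}\Big)+O\Big(\max_j\|p_j-\bar p_j\|_\infty^2\Big).$$
In regime F the main term is a nonnegative combination of the uniform density and the $p_j$, all of which we can sample. In regime N some $p_j$ has a negative coefficient. In regime S the constant term is negative. There we can replace the bracket, to first order, by $\mathbb E\prod_j(p_j/\bar p_j)^{\beta_j}$, where $\beta$ is a random nonnegative integer vector with mean $\alpha$. This involves monomials of degree $K$, which we realise by finding $K$ data points that nearly coincide.

Throughout, $n$ is sufficiently large. Constants $c,C$ may depend on $d,s,L,B',B,k,\alpha$, and on $\zeta$ where it appears. We write $\kappa_h$ for the uniform density on $[-h/2,h/2]^d$.

## 3 Constructing the Samplers

Our samplers run independent *trials*. Each trial proposes a point $Z$ and accepts or rejects it. To decide, it may read *streams*. A stream is a Poisson process whose intensity is a known multiple of one $p_j$. It is private to the trial and is read at most once, in a cube centred at $Z$. Every use below has its own independent stream. Lemma 3 shows how to supply all the streams from the data.

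Let $N$ be an intensity parameter and put $\ell=N^{-1/d}$. For real analytic $f:[B',B]\to(0,1)$, Lemma 2 constructs a bit $\mathrm{Coin}(f,p,z,N)$ with mean $f(p(z))+O(\ell^s)$.

**The plug-in trial** applies to any $\alpha$. Draw $Z$ uniformly and accept it if $\mathrm{Coin}(f_j,p_j,Z,N)=1$ for all $j$, where $f_j(x)=cx^{\alpha_j}$.

For positive exponents we do better, using two kinds of weights.

**Leave-one-out weights.** For $\gamma\in(0,1)$ write $(1-x)^\gamma=1-\sum_{i\ge1}a_ix^i$, where $a_i>0$ and $\sum_i a_i=1$. This series is familiar from Bernoulli factories [14]. Put $\rho=1-B'/(4B)$, $U=\lceil\log^2N\rceil$ and $f(x)=(1-x/(2B))/\rho$. Define
$$\xi_l=\rho\,\mathrm{Coin}(f,p,z,N/l^2)\quad(l\le U),\qquad F(\xi)=1-\sum_{i\le U}a_i\xi_1\cdots\xi_i,$$
$$W_0=\frac{(2B)^\gamma}{1-\gamma}\Big(F(\xi)+\sum_l(1-\xi_l)\,\partial_lF(\xi)\Big),\qquad W_1=-\frac{(2B)^{\gamma-1}}{\gamma}\sum_l\partial_lF(\xi).\tag{1}$$
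The derivative $\partial_lF$ leaves out the $l$th coin. Coins after the second zero do not affect (1), so we stop there.

**The curvature weight.** Counting points in a cube of side $h$ measures $\kappa_h*p$ rather than $p$. When $s>2$ we must correct the difference. Let $\Psi$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $\Psi_\lambda=\lambda^{-d}\Psi(\cdot/\lambda)$. For $h\le r\le\ell$, use three streams of intensity $Np$ to form
$$\hat e_\lambda=\frac1N\sum_X(\Psi_\lambda-\kappa_h*\Psi_\lambda)(z-X)\quad(\lambda=r,\ell),\qquad \hat y=\frac1N\sum_X(\kappa_h*\Psi_r)(z-X).$$
Let $V,V'$ be independent copies of $(2/B')\,\mathrm{Coin}(x\mapsto B'/(2x),\kappa_h*p,z,N)$. Here $\kappa_h*p\in\Sigma$, and its streams are obtained by adding independent $\kappa_h$ noise to the points of streams for $p$. The weight $\Gamma$ is the projection onto $[0,2]$ of
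$$\tilde\Gamma=1+\hat e_rV+\hat e_\ell V(1-V'\hat y).\tag{2}$$

**The corrected trial** applies in regimes F and S. Let $\gamma_j=\alpha_j-\lfloor\alpha_j\rfloor$, let $H_0$ be a large integer, and put $\omega=Nh^d/H_0$.

1. Lay half-open intervals of lengths $\gamma_j$ end to end. Set $b_j=1$ if the $j$th interval meets a uniformly shifted copy of $\mathbb Z$, and $b_j=0$ otherwise (systematic sampling [13]). Put $\beta_j=\lfloor\alpha_j\rfloor+b_j$. Then $\mathbb Eb_j=\gamma_j$ and $|\beta|=\sum_j\beta_j\in\{\lfloor A\rfloor,K\}$.
2. Form a list containing each index $j$ exactly $\beta_j$ times. If it is empty, draw $Z$ uniformly. Otherwise remove its first entry and let $Z$ be a fresh sample from that factor.
3. In regime S, for each remaining entry $j$, count the points $H$ of a stream of intensity $Np_j$ in the cube of side $h$ at $Z$. Continue with probability $\min(H,H_0)/H_0$, and otherwise reject. After all entries, continue with probability $\omega^{K-|\beta|}$.
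4. For each $j$ with $\gamma_j>0$, compute $W_{b_j}$ for $(p_j,\gamma_j)$ at $Z$. If $s>2$, also compute a weight $\Gamma$ for each remaining entry. Accept with probability $c_0$ times the product of all these weights, where $c_0$ is a small constant.

**Examples:** Table 1 lists the resulting rates. We write
$$\sigma=\min\Big\{s,\frac{2(s+d)}{d+2}\Big\},$$
so that $\sigma=s$ exactly when $s\le2$.

| Target | Regime | Error of one draw | Yield exponent $e_*$ |
|---|---|---|---|
| $p_1^{1+w}p_2^{-w}$, $w>0$ | N | $n^{-s/d}$ | $2s/d$ |
| $\sqrt{p_1p_2}$, or $p^\alpha$ with $0<\alpha<1$ | F | $n^{-2s/d}$ | $4s/d$ |
| $p_1\cdots p_K$, or $p^\alpha$ with $\lceil\alpha\rceil=K\ge2$ | S | $n^{-\frac sd-\frac{\sigma}{(K-1)d}}$ | $\frac{2(K-1)s+2\sigma}{(K-1)d+2\sigma}$ |

*Table 1: Minimax rates. The last column governs the number of draws that can be produced (Corollary 4).*

## 4 Analysis

Define
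$$\varepsilon(n,m)=\begin{cases}n^{-s/d}&\text{in regime N},\\ n^{-2s/d}&\text{in regime F},\\ n^{-s/d}\,(m/n)^{\sigma/((K-1)d)}&\text{in regime S}.\end{cases}$$

**Theorem 1 (Convergence of the samplers).** *Fix $\zeta\in(0,1)$. For $1\le m\le n^{1-\zeta}$,*
$$R(n,m)\le C\sqrt m\,\varepsilon(n,m).$$

The weights use a bounded number of nearby points on average, so their variance does not vanish. This is harmless, because only their means enter the law of an accepted point. The difficulties are to keep the weights nonnegative and bounded, and to keep different trials independent.

At the cost of a logarithm, the construction also gives a linear number of draws.

**Theorem 2 (Linearly many draws).** *For $1\le m\le cn$ we have $R(n,m)\le C\sqrt m\,(\log n/n)^{s/d}$ in every regime, and $R(n,m)\le C\sqrt m\,(\log n/n)^{2s/d}$ in regime F.*

Both theorems are proved in Appendix B. The next result shows that Theorem 1 cannot be improved.

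**Theorem 3 (Lower bound).** *For $1\le m\le n$,*
$$R(n,m)\ge c\min\{1,\sqrt m\,\varepsilon(n,m)\}.$$

The proof, in Appendix C, perturbs the factors independently on small cells. A true draw from $q$ carries some evidence about the perturbation in its cell. A sampler can imitate this only by placing its output where the data supply comparable evidence, and we show that there are too few such places.

In regime S, the sampler needs clusters of $K$ points, and it can find $m$ of them only at diameter $h\gtrsim n^{-1/d}(m/n)^{1/((K-1)d)}$. For $s>2$ it can offset the resulting $h^2$ bias by avoiding other data points. This works only at scales $r$ with $nr^d\gtrsim(h/r)^2$, which leaves an error of order $h^2r^{s-2}$ and explains the exponent $\sigma$.

**Corollary 4 (Yield).** *Fix a sufficiently small $\tau_0>0$, and let $m^*$ be the largest $m\le n$ with $R(n,m)\le\tau_0$. If $e_*\ne1$, then $m^*\asymp n^{\min\{e_*,1\}}$. The threshold $e_*=1$ is $s=d/4$ in regime F and $s=d/2$ in regimes N and S.*

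*Proof.* In each regime $\sqrt m\,\varepsilon(n,m)$ is a positive power of $m/n^{e_*}$. Theorem 3 bounds $m^*$ from above. Theorem 1 bounds it from below when $e_*<1$, and Theorem 2 does so when $e_*>1$. ∎

## 5 Comparison with Other Approaches

Neiswanger et al. [16] sample from a product of kernel density estimates, and bound the mean squared error of that product by $O(n^{-2s/(2s+d)})$. In our setting a guarantee of this kind gives $R(n,m)\lesssim\sqrt m\,n^{-s/(2s+d)}$ and a yield of $n^{2s/(2s+d)}$. Our bounds improve both by a power of $n$ for every $s$ and $d$. This does not contradict lower bounds for density estimation, since we do not return an accurate density. Other methods estimate the factors with partition trees [20] or diffusion models [18].

The closest algorithm is the Weierstrass rejection sampler of Wang and Dunson [19], which accepts draws from different factors when they nearly coincide. For ordinary products with $s\le2$, our trial is a version of that idea, and our contribution is the joint rate and its optimality. Fractional exponents, negative exponents and $s>2$ require the further constructions above.

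Consensus Monte Carlo [17] averages draws and is exact for Gaussian factors. Fusion methods [5] avoid density approximation but require evaluations of the factors, which our model does not allow.

A related line of work estimates real functionals such as $\int p^\alpha q^\beta$ [4, 9, 11]. There the parametric rate is attainable for $s>d/4$. Sampling is harder in regimes N and S: by Corollary 4, a linear number of accurate draws is impossible for all $s<d/2$.

## 6 Conclusion

We determined the minimax rates for sampling from products, powers and ratios of Hölder densities. Our results assume a fixed number of factors, known smoothness and a positive lower bound on the densities. Removing these assumptions remains open, as do the subpolynomial factors when $m=n^{1-o(1)}$.

## References

[1] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.

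[2] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.*, 2024.

[3] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.

[4] L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.

[5] R. Chan, M. Pollock, A. Johansen, G. Roberts. Divide-and-conquer fusion. arXiv:2110.07265.

[6] Y. Du et al. Reduce, reuse, recycle: compositional generation with energy-based diffusion models and MCMC. *ICML*, 2023.

[7] G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

[8] J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.

[9] K. Kandasamy, A. Krishnamurthy, B. Póczos, L. Wasserman, J. Robins. Influence functions for machine learning: nonparametric estimators for entropies, divergences and mutual informations. arXiv:1411.4342.

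[10] M. Keane, G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

[11] A. Krishnamurthy, K. Kandasamy, B. Póczos, L. Wasserman. Nonparametric estimation of Rényi divergence and friends. *ICML*, 2014.

[12] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.

[13] W. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.

[14] L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. arXiv:1612.08923.

[15] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[16] W. Neiswanger, C. Wang, E. Xing. Asymptotically exact, embarrassingly parallel MCMC. *UAI*, 2014.

[17] S. Scott et al. Bayes and big data: the consensus Monte Carlo algorithm. *Int. J. Manag. Sci. Eng. Manag.*, 2016.

[18] C. Trojan, P. Fearnhead, C. Nemeth. Diffusion generative modelling for divide-and-conquer MCMC. arXiv:2406.11664.

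[19] X. Wang, D. Dunson. Parallelizing MCMC via Weierstrass sampler. arXiv:1312.4605.

[20] X. Wang, F. Guo, K. Heller, D. Dunson. Parallelizing MCMC with random partition trees. *NIPS*, 2015.

# Appendix

## A Auxiliary Results

**Lemma 1 (Nacu and Peres [15, Theorem 2]).** *Let $I\subset(0,1)$ be a closed interval and let $f:I\to(0,1)$ be real analytic. There is an algorithm which, given independent Bernoulli$(x)$ bits with unknown $x\in I$, reads $T$ of them and returns a Bernoulli$(f(x))$ bit, where $\mathbb P_x(T>u)\le C\varrho^u$ for some $\varrho<1$.*

The constants can be taken uniform in $x$. Indeed, a sufficiently small change in $x$ multiplies the probability of any $u$ bits by at most $\varrho^{-u/2}$, and $I$ is compact.

**Lemma 2 (Coins).** *Let $f:[B',B]\to(0,1)$ be real analytic and let $N$ be large. There is a procedure $\mathrm{Coin}(f,p,z,N)$ returning a bit with mean $f(p(z))+O(N^{-s/d})$, uniformly in $p\in\Sigma$ and $z$. It uses streams $u=1,\dots,\lceil\log^2N\rceil$ of intensities $Nu^{-2}p$. Stream $u$ is read with probability at most $C\varrho^u$, in a cube of volume $Cu^2/N$.*

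*Proof.* Put $\bar s=\lceil s\rceil$ and $\ell_u=(u^2/N)^{1/d}$. Let $H_i$ count the points of stream $u$ in the cube of side $i\ell_u$ at $z$. With the convention $0^0=1$, set
$$Y_u=\sum_{i=1}^{\bar s}(-1)^{i+1}\binom{\bar s}{i}(1-i^{-d})^{H_i}.$$
The Poisson generating function gives $\mathbb E(1-i^{-d})^{H_i}=\Phi(i\ell_u)$, where
$$\Phi(t)=\exp\Big(-\int\kappa_1(w)\,p(z+tw)\,dw\Big).$$
The function $\Phi$ has bounded Hölder norm of order $s$. A finite difference of order $\bar s$ annihilates its Taylor polynomial of degree $\bar s-1$. Hence $\mathbb EY_u=e^{-p(z)}+O(\ell_u^s)$.

Draw a bit with success probability $\frac12+2^{-\bar s-1}Y_u\in[0,1]$. Its mean is $g(p(z))+O(\ell_u^s)$, where $g(x)=\frac12+2^{-\bar s-1}e^{-x}\in(\frac12,\frac34)$. Feed these independent bits to the algorithm of Lemma 1 for $f\circ g^{-1}$, and return $0$ if they run out.

Couple the bits, independently across $u$, with ideal bits of mean $g(p(z))$. Let $T$ be the ideal stopping time. By considering the first disagreement, the two outputs differ with probability at most
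$$C\sum_u\mathbb P(T\ge u)\,\ell_u^s+\mathbb P(T>\log^2N)\le CN^{-s/d}.$$
The likelihood ratio of the actual bits to the ideal bits is at most $\prod_u(1+C\ell_u^s)\le2$. This gives the bound on the reading probabilities. ∎

**Lemma 3 (Sharing the data).** *Consider $M\le n/2$ independent copies of a trial from Section 3. Suppose stream $a$ has intensity $N_ap_{j(a)}$, is read in a cube of volume $v_a$, and is read with probability at most $g_a$ given $Z$. If $\Lambda$ is a positive integer with $\Lambda\sum_aN_a\le n/4$, then the trials can be simulated from the data with total variation error at most*
$$ke^{-n/12}+M\sum_a\Big(\frac{e2^dB\,Mg_av_a}{\Lambda}\Big)^{\Lambda}.\tag{3}$$

*Proof.* Reserve half of each sample for proposals. From the other half, build $\Lambda$ independent copies of every stream on the whole torus, by assigning Poisson numbers of points to the copies. By a Chernoff bound, the points suffice except with probability $ke^{-n/12}$.

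Run the trials in order. When a trial asks for stream $a$ in a cube, use the first copy in which no previously read cube meets it. Abort if there is none. Each cube and copy is chosen from information already revealed. By induction on the reads, the unread parts of the copies therefore remain independent Poisson processes given that information. So the simulation can be coupled to agree with independent trials until it aborts.

An abort requires that the cube of some trial meet the cubes of $\Lambda$ other trials reading the same stream $a$. Given the first trial, each other independent trial does this with probability at most $2^dBg_av_a$, because $Z$ has density at most $B$. A union bound and $\binom M\Lambda\le(eM/\Lambda)^\Lambda$ give (3). ∎

## B Analysis of the Samplers

**Lemma 4 (Leave-one-out weights).** *The weights (1) lie in $[0,C]$ and satisfy $p(z)^b\,\mathbb EW_b=p(z)^\gamma(1+\Delta_b)$ for $b=0,1$, where*
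$$|\Delta_b|\le C\ell^s,\qquad|(1-\gamma)\Delta_0+\gamma\Delta_1|\le C\ell^{2s}.$$
*The probability that coin $l$ is tossed decays exponentially in $l$.*

*Proof.* We have $0\le-\sum_l\partial_lF\le\sum_iia_i\rho^{i-1}\le C$. Also,
$$F+\sum_l(1-\xi_l)\partial_lF=1-\sum_{i\le U}a_i\Big[\prod_{l\le i}\xi_l+\sum_{l\le i}(1-\xi_l)\prod_{l'\le i,\,l'\ne l}\xi_{l'}\Big].$$
The bracket is the probability that at most one of $i$ independent events, of probabilities $1-\xi_l$, occurs. Hence this expression lies in $[0,1]$.

Put $x=1-p(z)/(2B)$ and $\bar x_l=\mathbb E\xi_l$. Both lie in $[0,\rho]$, and Lemma 2 gives $|\bar x_l-x|\le Cl^{2s/d}\ell^s$. The weights are affine in each $\xi_l$, so their means are their values at $\bar x$.

At $(x,\dots,x)$ the weights equal $p(z)^\gamma$ and $p(z)^{\gamma-1}$, up to a truncation error $O(U\rho^U)$. On $[0,\rho]^U$, their $i$th summands depend on $i$ coordinates and have partial derivatives $O(i\rho^i)$. Summing over $i$ gives $|\Delta_b|\le C\ell^s$.

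Next, (1) gives
$$(2B)^{-\gamma}\big[(1-\gamma)\mathbb EW_0+\gamma p(z)\mathbb EW_1\big]=F(\bar x)+\sum_l(x-\bar x_l)\,\partial_lF(\bar x).$$
By Taylor's theorem, the right side differs from $F(x,\dots,x)=(1-x)^\gamma+O(\rho^U)$ by at most
$$\sum_ia_i\rho^{i-2}\Big(\sum_{l\le i}|x-\bar x_l|\Big)^2\le C\ell^{2s}.$$
Finally, each coin is zero with probability bounded below, and we stop at the second zero. ∎

Suppose we want $\mu$ accepted points, where $1\le\mu\le n^{1-\zeta}$, and that $N\asymp n$. In regime S we take
$$t=(\mu/n)^{1/((K-1)d)},\qquad h=C_1\ell t,\qquad r=C_2\,\ell\,t^{2/(d+2)}.\tag{4}$$
Then $n^{-1/d}\le t\le n^{-\zeta/((K-1)d)}$, so $c\ell^2\le h\le r\le\ell$ for large $n$. Moreover, $\varepsilon(n,\mu)\asymp h^s$ if $s\le2$, and $\varepsilon(n,\mu)\asymp h^2r^{s-2}$ if $s>2$.

**Lemma 5 (Curvature weight).** *Let $s>2$ and $y=\kappa_h*p(z)$. If $H_0$ is large enough, and $C_2$ is large enough given $H_0$ and $C_1$, then*
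$$y\,\mathbb E\Gamma=p(z)+O(h^2r^{s-2}).$$

*Proof.* By the symmetry of $\kappa_1$, every twice continuously differentiable $g$ satisfies
$$(g-\kappa_h*g)(z)=-h^2\int\kappa_1(w)\int_0^1(1-u)\,w^\top\nabla^2g(z+uhw)\,w\,du\,dw.\tag{5}$$
Thus $p-\kappa_h*p$ has Hölder norm $O(h^2)$ of order $s-2$. Write $e=p(z)-y$, $e_\lambda=\mathbb E\hat e_\lambda$, $\bar y=\mathbb E\hat y$ and $v=\mathbb EV$. The moment conditions on $\Psi$ and Lemma 2 give
$$|e|\le Ch^2,\quad|e_\lambda-e|\le Ch^2\lambda^{s-2},\quad|\bar y-y|\le Cr^s,\quad|1-vy|\le C\ell^s.$$
Using independence and the identity $1/y=v+v(1-vy)+(1-vy)^2/y$, we obtain
$$\mathbb E\tilde\Gamma-\frac{p(z)}y=(e_r-e)v+(e_\ell-e)v(1-vy)+e_\ell v^2(y-\bar y)-\frac{e(1-vy)^2}{y}.$$
This is $O\big(h^2(r^{s-2}+\ell^{2s-2}+r^s+\ell^{2s})\big)$, which is $O(h^2r^{s-2})$ because $r\ge c\ell^2$.

It remains to control the projection. Let $H_1,H_2,H_3$ be the numbers of points read by $\hat e_r,\hat e_\ell,\hat y$. Applying (5) to $\Psi_\lambda$ gives
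$$|\hat e_r|\le C\,C_1^2C_2^{-d-2}H_1,\qquad|\hat e_\ell|\le C\,C_1^2t^2H_2,\qquad|\hat y|\le C\,C_2^{-d}t^{-2d/(d+2)}H_3,$$
with $C$ independent of $C_1,C_2$. In particular $\mathbb E\tilde\Gamma^2=O(1)$.

Consider the event that $H_1,H_3\le H_0$ and $H_2\le\log^2n$. On it, the second term of (2) has absolute value at most $1/2$ for large $C_2$. The third is $O(t^{4/(d+2)}\log^2n)=o(1)$. Hence $\Gamma=\tilde\Gamma$ on this event.

The means of $H_1,H_3$ are $O(t^{2d/(d+2)})$, which is bounded by a negative power of $n$. The mean of $H_2$ is $O(1)$. For large $H_0$ the complement therefore has probability $O(n^{-4s/d})$. By Cauchy–Schwarz, $|\mathbb E\Gamma-\mathbb E\tilde\Gamma|=O(n^{-2s/d})=O(h^2r^{s-2})$. ∎

**Lemma 6 (One run).** *Fix $D>0$ and let $1\le\mu\le n^{1-\zeta}$. There is a procedure whose output is within $n^{-D}$ in total variation of the following. It fails with probability at most $e^{-\mu}$, and otherwise returns $\mu$ independent draws from a density $\tilde q$ with $\|\tilde q/q-1\|_\infty\le C\varepsilon(n,\mu)$.*

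*Proof.* Take $N=c_1n/\Lambda$, where the constants $c_1,\Lambda$ are chosen below. Write $\varepsilon=\varepsilon(n,\mu)$, and note that $\varepsilon\ge n^{-2s/d}$.

*Law of an accepted point.* In regime N use the plug-in trial. The probability that it accepts a point in $dz$ is $c^k\nu(z)(1+O(\ell^s))\,dz$.

In regimes F and S use the corrected trial. For a Poisson variable $H$ of mean $\lambda$,
$$0\le\lambda-\mathbb E\min(H,H_0)\le\mathbb E\binom{H}{H_0+1}\le\lambda^{H_0+1}.$$
In step 3 we have $\lambda=Nh^d\,\kappa_h*p_j(z)=O(t^d)$. For large $H_0$, an entry $j$ therefore passes with probability $\omega\,\kappa_h*p_j(z)(1+O(\varepsilon))$. If $s\le2$, then $\kappa_h*p_j=p_j+O(h^s)$. If $s>2$, we apply Lemma 5. In both cases the entry, together with its weight $\Gamma$ if present, contributes a factor $\omega p_j(z)(1+O(\varepsilon))$.

By Lemma 4, the probability of accepting a point in $dz$ is thus
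$$c_0\,\omega^{K-1}\nu(z)\;\mathbb E_b\Big[\prod_{j:\gamma_j>0}(1+\Delta_{j,b_j})\Big](1+O(\varepsilon))\,dz,$$
where $\omega^{K-1}=1$ in regime F. Expand the product. Its linear terms have means $(1-\gamma_j)\Delta_{j,0}+\gamma_j\Delta_{j,1}=O(\ell^{2s})$, and its higher terms are also $O(\ell^{2s})$. Normalising gives the bound on $\tilde q$.

*Number of trials.* In regimes N and F, run $M=\lceil C\mu\rceil$ trials. In regime S, run $M=\lfloor n/2\rfloor$ trials and take $C_1$ large given $H_0$. In all cases the expected number of acceptances is at least $8\mu$. By a Chernoff bound, fewer than $\mu$ occur with probability at most $e^{-\mu}$. Given which trials accept, the accepted points are independent with density $\tilde q$.

*Supplying the streams.* There are $O(\log^4n)$ streams. By Lemmas 2 and 4, each stream outside step 3 has intensity $Nw_ap_j$ and volume $v_a\le C/(Nw_a)$, where $\sum_aw_a\le C$. Once its step is reached, it is read with probability at most $Cw_a$. Here $w_a$ is $1$, $u^{-2}$ or $l^{-2}u^{-2}$. A small $c_1$ ensures $\Lambda\sum_aN_a\le n/4$.

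In regime S, step 4 is reached with probability $O(\omega^{K-1})=O(\mu/n)$ given $Z$. Hence, in every regime, these streams satisfy $Mg_av_a=O(\mu/n)$. The streams of step 3 satisfy $Mg_av_a\le nh^d=O(t^d)$. Both bounds are at most constant multiples of negative powers of $n$, with exponents independent of $\Lambda$. For a large constant $\Lambda$, (3) is at most $n^{-D}$. ∎

**Proof of Theorem 1.** Let $D=2s/d+1$. For $i\le I=\lceil D\log n\rceil$, take disjoint blocks of $n_i=\lfloor n/(2i^2)\rfloor$ points from each sample. Apply Lemma 6 to block $i$ with $\mu=im$, and with $\zeta/2$ in place of $\zeta$. Output the first $m$ points of the first run that succeeds, or arbitrary points if all fail.

Replacing the runs by their ideal versions costs $\sum_in_i^{-D}\le n^{-2s/d}$. Run $i$ is then used with probability at most $e^{-(i-1)}$, and all runs fail with probability at most $n^{-D}$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$,
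$$\mathrm{TV}(\tilde q_i^{\otimes m},q^{\otimes m})\le C\sqrt m\,\varepsilon(n_i,im)\le Ci^C\sqrt m\,\varepsilon(n,m).$$
Summing against $e^{-(i-1)}$ proves the theorem. ∎

**Proof of Theorem 2.** Use the plug-in trial, or the corrected trial in regime F. Take $D$ as above, $\Lambda=\lceil(D+2)\log n\rceil$, $N=c_1n/\Lambda$ and $M=\lfloor c_2n\rfloor$. Every stream has $Mg_av_a/\Lambda\le Cc_2/c_1$, so (3) is at most $n^{-D}$ for small $c_2$.

At least $cn$ trials accept, except with exponentially small probability. As in Lemma 6, the relative error of $\tilde q$ is $O(\ell^s)$, or $O(\ell^{2s})$ in regime F. Now $\ell\asymp(\log n/n)^{1/d}$, and Pinsker's inequality finishes the proof. ∎

## C Proof of Lower Bound (Theorem 3)

We use a prior made of independent local perturbations, as in [4]. We compare the sampler with true draws by a vote across cells. Related voting arguments appear for sample amplification in [2]. Auxiliary notation in this appendix is independent of Appendix B.

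### C.1 A testing lemma

Partition the torus into $J=r^{-d}$ cubes of side $r$. Let $y(x)\in[0,1)^d$ be the rescaled position of $x$ within its cell. Draw $\theta_1,\dots,\theta_J$ independently from a prior $\pi$, and put
$$f(x)=1+\delta\,u(\theta_i,y(x))\quad\text{on cell }i.$$
The functions $u(\theta,\cdot)$ will be supported inside the unit cube, with derivatives bounded uniformly in $\theta$. If $\delta\le cr^s$ and $n$ is large, then $\frac12\le f\le2$ and $f/\int f\in\Sigma$.

Choose a set $S$ of factors. Let $p_j=f/\int f$ for $j\in S$, and $p_j=1$ otherwise. Then $q\propto f^a$, where $a=\sum_{j\in S}\alpha_j$.

For each $j\in S$, give the sampler an independent Poisson process of intensity $4nf$. These supply the required samples except with probability $ke^{-n/4}$. Given the processes, the $\theta_i$ are independent. If the pooled points in cell $i$ have positions $y_1,\dots,y_{N_i}$, then the likelihood of that cell is
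$$\mathcal L_i(\theta)=\prod_{l\le N_i}\big(1+\delta u(\theta,y_l)\big)\exp\Big(-\lambda\delta\int u(\theta,\cdot)\Big),\qquad\lambda=4|S|nr^d.$$
For $g\ge0$, define also
$$\mathcal L^*_{y,g}(\theta)=\big(1+\delta u(\theta,y)\big)^a\exp\Big(-g\int\big[(1+\delta u(\theta,\cdot))^a-1\big]\Big).$$

Let $v(\theta,y)\in\{-1,1\}$ be a label with $\mathbb E_\pi v(\theta,y)=0$ for every $y$. Its posterior mean under a likelihood $\mathcal L$ is
$$b(\mathcal L,y)=\frac{\mathbb E_\pi[v(\theta,y)\mathcal L(\theta)]}{\mathbb E_\pi\mathcal L(\theta)}.$$

**Lemma 7.** *Let $\beta\ge0$ be a bounded function on the unit cube, and let $0\le\beta_0<\int\beta$. There are $\eta,c>0$, depending only on $\beta,\beta_0$, with the following property. Suppose that $0<\epsilon\le m^{-1/2}$, $m/J\le\eta$ and $\|f^a-1\|_\infty\le\eta$ for all parameter values, and that*
$$|b(\mathcal L^*_{y,g},y)-\epsilon\beta(y)|\le\eta\epsilon(1+gJ/m)^2\quad\text{for all }y,g,\tag{6}$$
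$$\mathbb E\max_{|I|\le m}\sum_{i\in I}\sup_y b(\mathcal L_i,y)_+\le(\beta_0+\eta)m\epsilon.\tag{7}$$
*Then $R(n,m)\ge c\sqrt m\,\epsilon-ke^{-n/4}$.*

*Proof.* Call an output *single* if no other output lies in its cell. Give a single output $Z$ in cell $i$ the label $v(\theta_i,y(Z))$. Let $T$ be the sum of these labels, clipped to $[-Q\sqrt m,Q\sqrt m]$, where $Q\ge2$ is a constant.

First consider at most $m$ independent signs with means $b_l$, and let $T$ be their clipped sum. For fair signs $\mathbb ET=0$. Replacing fair signs by the biased ones, one at a time, gives $\mathbb ET=\sum_lb_l\iota_l$, where
$$\iota_l=\tfrac12\mathbb E\big[\mathrm{clip}(S_l+1)-\mathrm{clip}(S_l-1)\big]\in[0,1].$$
Here $S_l$ is the sum of the other signs at that stage. With $\bar b=\sum_l|b_l|$, we have $\mathbb ES_l^2\le m+\bar b^2$. Hence
$$1-\iota_l\le\mathbb P(|S_l|>Q\sqrt m-1)\le4Q^{-2}(1+\bar b^2/m).$$
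It follows that
$$\sum_lb_l-4Q^{-2}\,\bar b\,(1+\bar b^2/m)\le\mathbb ET\le\sum_l(b_l)_+.\tag{8}$$

*Outputs of a sampler.* Given the data, the outputs are independent of the $\theta_i$. Given both data and outputs, the labels are therefore independent with means $b(\mathcal L_i,y(Z))$. By (7) and (8), $\mathbb ET\le(\beta_0+\eta)m\epsilon$.

*True draws.* Let $Z_1,\dots,Z_m$ be independent draws from $q$. Introduce a Gamma variable $G$ with shape $m$ and rate $\int f^a$, independent of the draws given the $\theta_i$. The likelihood of $(Z,G)$ is proportional to $\prod_lf^a(Z_l)\exp(-G\int f^a)$, which factorises over cells. Given $(Z,G)$, the labels are therefore independent, with means $b_l=b(\mathcal L^*_{y,G/J},y)$ at $y=y(Z_l)$.

For $\eta\le1/3$, the moment $\mathbb E(1+G/m)^6$ is bounded by an absolute constant. By (6) and $m\epsilon^2\le1$, we get $\mathbb E[\bar b(1+\bar b^2/m)]\le Cm\epsilon$. Also $|q-1|\le3\eta$, and a draw fails to be single with probability at most $2m/J\le2\eta$. So (6) gives $\mathbb E\sum_lb_l\ge m\epsilon(\int\beta-C\eta)$. By (8),
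$$\mathbb ET\ge m\epsilon\Big(\int\beta-C\eta-CQ^{-2}\Big).$$

For large $Q$ and small $\eta$, the two expectations differ by at least $m\epsilon(\int\beta-\beta_0)/2$. Since $|T|\le Q\sqrt m$, the total variation distance averaged over the prior is at least $c\sqrt m\,\epsilon$. Accounting for the Poisson sample sizes proves the lemma. ∎

In what follows, $\varphi:[0,1]^d\to[0,1]$ is a fixed smooth bump supported in the interior, with $\int\varphi>0$. In regime S we choose it so that $A\int\varphi>K-1$, which is possible because $A>K-1$.

We take $r\in[r_0/2,r_0]$ with $1/r$ an integer, where $r_0$ is given below. The constant $c_*$ is chosen small after $\eta$, and in regime S we put $t=(m/n)^{1/((K-1)d)}$.

| Regime | $r_0$ | $\tau$ |
|---|---|---|
| N, F | $c_*n^{-1/d}$ | $1$ |
| S, $s\le2$ | $c_*n^{-1/d}\,t$ | $1$ |
| S, $s>2$ | $c_*n^{-1/d}\,t^{2/(d+2)}$ | $t^{d/(d+2)}$ |

In every case,
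$$m/J\le nr^d\le c_*^d\tau^2.\tag{9}$$
In particular $\lambda\le1$ for small $c_*$. Each $N_i$ is then dominated by a Poisson variable of mean $2$. Since $J=O(n^2)$,
$$\mathbb E\max_i(N_i+1)^4=O(\log^4n).\tag{10}$$

### C.2 Regimes N and S

Let $\pi$ be uniform on the unit sphere of $\mathbb R^{2d+1}$, and define
$$\mathbf e(y)=(1,\cos y^{(1)},\sin y^{(1)},\dots,\cos y^{(d)},\sin y^{(d)}),$$
$$u(\theta,y)=\varphi(y)\langle\theta,\mathbf e(y)\rangle,\qquad v(\theta,y)=\mathrm{sign}\langle\theta,\mathbf w(y)\rangle.$$

In regime N, let $S$ consist of one factor with a negative exponent. Take $\mathbf w=(-1,0,\dots,0)$, $\beta=|a|\varphi$ and $\beta_0=0$.

In regime S, let $S$ contain all factors, and take $\beta=A\varphi$ and $\beta_0=K-1$. Let $\mathbf w(y)$ be $\mathbf e(y)$ with its first coordinate replaced by $\tau^2-d$. Then
$$\langle\mathbf w(y),\mathbf e(y')\rangle=\tau^2-\sum_{i=1}^d\big(1-\cos(y^{(i)}-y'^{(i)})\big)\le\tau^2-\tfrac14\|y-y'\|^2.\tag{11}$$

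In both regimes $\|\mathbf w(y)\|$ does not depend on $y$. Rotation invariance gives
$$\mathbb E_\pi[v(\theta,y)u(\theta,y')]=\chi\,\varphi(y')\langle\mathbf w(y),\mathbf e(y')\rangle,\qquad\chi=\frac{\mathbb E_\pi|\theta^{(1)}|}{\|\mathbf w\|}\in[c,1].$$

Put $\delta=c\min\{r^s,m^{-1/2}\tau^{-2}\}$ and $\epsilon=\chi\delta\tau^2$. Then $\sqrt m\,\epsilon\asymp\min\{1,\sqrt m\,\varepsilon(n,m)\}$. We also have
$$\delta^2\log^2n=o(\epsilon).\tag{12}$$
This is immediate when $\tau=1$. Otherwise $s>2$ and $\tau^2\ge t^2\ge n^{-2/d}$, so $\delta/\tau^2\le n^{-(s-2)/d}$.

We use two elementary facts about posterior means.

* If $|\log\mathcal L|\le x$, then $|b(\mathcal L,y)-\mathbb E_\pi[v\log\mathcal L]|\le Cx^2$. For $x\le1$ this follows by expanding the exponential, and for $x>1$ it is trivial.
* Changing $\log\mathcal L$ by at most $x$ in supremum norm changes $b$ by at most $x$. Indeed, the derivative along the linear interpolation is the posterior covariance of $v$ with the change.

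These facts give $b(\mathcal L^*_{y,g},y)=\epsilon\beta(y)+O(\delta^2+g\delta)$. By (9), $g\delta\le Cc_*^d\,\epsilon\,gJ/m$. Together with (12), this proves (6).

For the data, they give
$$b(\mathcal L_i,y)\le\chi\delta\sum_{l\le N_i}\varphi(y_l)\langle\mathbf w(y),\mathbf e(y_l)\rangle+C\lambda\delta+C\delta^2(N_i+1)^2.$$
By (9), (10) and (12), the last two terms contribute at most $(Cc_*^d+o(1))m\epsilon$ to the left side of (7). In regime N the first term is nonpositive, so (7) holds.

In regime S, (11) bounds the first term by $\epsilon$ times the number of $y_l$ within distance $2\tau$ of $y$. Every integer $x\ge0$ satisfies $x\le K-1+\binom xK$. This number is therefore at most $K-1+P_i$, where $P_i$ counts the $K$-subsets of data points in cell $i$ with diameter at most $4\tau r$ in the original scale.

The pooled intensity is at most $Cn$, and $\tau r\le c_*n^{-1/d}t$. Hence
$$\mathbb E\sum_iP_i\le Cn^K(\tau r)^{d(K-1)}\le Cc_*^{d(K-1)}m.$$
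This proves (7) for small $c_*$.

### C.3 Regime F

Here every exponent lies in $(0,1)$. Take $S=\{1\}$, so that $a\in(0,1)$. Let $\theta$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and set
$$u=\theta\varphi,\qquad v=1-2\theta^2,\qquad\beta=\tfrac14a(1-a)\varphi^2,\qquad\beta_0=0.$$
Put $\delta=c\min\{r^s,m^{-1/4}\}$ and $\epsilon=\delta^2$. Again $\sqrt m\,\epsilon\asymp\min\{1,\sqrt m\,\varepsilon(n,m)\}$.

Both likelihoods satisfy $\mathcal L(0)=1$. With $\bar{\mathcal L}=(\mathcal L(1)+\mathcal L(-1))/2$,
$$b(\mathcal L,y)=\frac{1-\bar{\mathcal L}}{1+\bar{\mathcal L}}=-\tanh\big(\tfrac12\log\bar{\mathcal L}\big).$$

At $\theta=1$, the even and odd parts of $\log\mathcal L^*_{y,g}$ are
$$x_{\rm e}=-\tfrac12a\delta^2\varphi(y)^2+O(\delta^4+g\delta^2),\qquad x_{\rm o}=a\delta\varphi(y)+O(\delta^3+g\delta).$$
We have $\log\bar{\mathcal L}=x_{\rm e}+\log\cosh x_{\rm o}$ and $|(\log\cosh)'(x)|\le|x|$. Therefore
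$$b(\mathcal L^*_{y,g},y)=\epsilon\beta(y)+O\big(\delta^4+(g+g^2)\delta^2\big).$$
By (9), this proves (6).

For the data, put $x_l=\delta\varphi(y_l)\in[0,\delta]$, $e_1=\sum_lx_l$, $e_2=\sum_{l<l'}x_lx_{l'}$ and $\lambda'=\lambda\delta\int\varphi$. If $\delta(N_i+1)\le1$, expanding in $\theta$ gives
$$\bar{\mathcal L}_i=1+e_2-\lambda'e_1+\tfrac12\lambda'^2+O\big(\delta^4(N_i+1)^4\big).$$
If $e_1\le3\delta$, then $e_2-\lambda'e_1\ge-3\lambda\delta^2$. If $e_1>3\delta$, then $e_2\ge e_1(e_1-\delta)/2\ge\delta e_1\ge\lambda'e_1$. Thus
$$b(\mathcal L_i,y)\le3\lambda\delta^2+C\delta^4(N_i+1)^4.$$
This bound also holds when $\delta(N_i+1)>1$, because $b\le1$. Now (9) and (10) give (7).

In all three regimes, the remaining hypotheses of Lemma 7 follow from (9), the choice of $\delta$, and $\delta\to0$. The quantity $\sqrt m\,\epsilon$ is at least $cn^{-2s/d}$, so it dominates $ke^{-n/4}$. Lemma 7 therefore gives $R(n,m)\ge c\min\{1,\sqrt m\,\varepsilon(n,m)\}$, which proves Theorem 3. ∎
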